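\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\CPI}{\mathsf{CPI}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Training Overparametrized Neural Networks\\ in One Sublinear-Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full pass over $n$ data points in $\R^d$ costs a two-layer network of width $m$ about $mnd$ operations. Deng, Hu, Song, Weinstein and Zhuo showed that, after one such pass, the training error of a wide shifted $\ReLU$ network can be halved repeatedly at cost $\wt O(m^{1-\alpha}nd+n^3)$ per iteration. Their proof uses search trees, sketching, a preconditioned solver and an induction along the training trajectory.

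We prove their theorem, at the same width, without any of these. We freeze every neuron that starts close to the activation threshold on some input. On the training set, the network is then exactly affine under small changes of the other neurons, and one $n\times n$ linear system gives weights with zero loss. This step costs $O(m^{0.77}nd)$, so the total time is $O(mnd)$ for every target accuracy. The only result we quote is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

The time needed to train a neural network is governed by how many iterations are run and by the cost per iteration ($\CPI$). For wide two-layer networks both can be bounded rigorously, because the weights stay near their random starting point and training is described by the neural tangent kernel \cite{jgh18,ll18,dzps19}.

In this regime, Gauss--Newton methods reduce the error by a constant factor in every iteration \cite{zmg19,cgh19}. Van den Brand, Peng, Song and Weinstein \cite{bpsw21} used sketching to carry out such an iteration in time $\wt O(mnd+n^3)$, where $m$ is the width and there are $n$ inputs in $\R^d$. Song, Yang and Zhang \cite{syz21} observed that shifting the $\ReLU$ threshold to $b=\Theta(\sqrt{\log m})$ makes the activations sparse, and obtained gradient steps of cost sublinear in $m$.

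Deng, Hu, Song, Weinstein and Zhuo \cite[Theorem 1.1]{dhswz22} achieved both advantages at once. Their theorem says that there is an algorithm which, with probability $1-1/\poly(n)$, halves the error in every iteration, with $O(mnd)$ initialization time and $\CPI$
\[
\wt O(m^{1-\alpha}nd+n^3)
\]
for a constant $\alpha>0.01$. Fast matrix multiplication replaces $n^3$ by $n^\omega$. In the formal version (their Theorems 4.1 and F.1 and Algorithm 5), the shift is $b=\sqrt{0.48\log m}$, the $\CPI$ obtained is $\wt O(m^{0.76}n^2d+n^3)$, and the width satisfies
\begin{equation}\label{eq:old_width}
m=\Omega\big(\max\{\lambda^{-4}n^4,\ \lambda^{-2}n^2d\log(16n/\rho)\}\big).
\end{equation}
Here $\lambda$ is the least eigenvalue of the kernel, the labels are $O(1)$, and the allowed failure probability is $\frac52\rho$ plus an exponentially small term.

We give a short proof of the following stronger statement. The model is defined in Section~\ref{sec:model}.

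\begin{theorem}[Main Result]\label{thm:main}
Let $b=\sqrt{0.48\log m}$ and $m\ge(4n/\lambda)^4$, and let the labels satisfy $|y_i|\le m^{0.23}$. With probability at least
\[
1-4n^2e^{-m\lambda^2/(8n^2)}\ \ge\ 1-4n^2e^{-2\sqrt m},
\]
Algorithm~\ref{alg:main} reaches zero training error after an $O(mnd)$ initialization and a single iteration of cost
\[
O\big(m^{0.76}n(n+d)\big)=O(m^{0.77}nd).
\]
\end{theorem}

\begin{remark}
This implies the theorem of \cite{dhswz22}. The error is zero from the first iteration on, so the halving inequality holds at every step. The cost is within their formal bound and gives $\alpha=0.23$. It has no $n^3$ term, so it also covers the version with $n^\omega$. The total time is $O(mnd)$ for every accuracy $\epsilon$. Finally, \eqref{eq:old_width} implies our width condition and makes our failure probability at most $\rho$.
\end{remark}

\paragraph{Key Insight: Freeze the Neurons That Could Switch.}
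Convergence proofs going back to \cite{ll18,dzps19} separate the neurons whose activation may switch during training from those whose activation cannot. They then bound, at every step, the error caused by the first group. But the algorithm can recognize that group at initialization and leave it untouched. Then nothing switches, and linearization has no error. There are no changing activations for a tree to track, no changing Gram matrix to sketch, and no trajectory to control.

Zhang, Martens and Grosse \cite{zmg19} noted that one step suffices in the limit of infinite width; freezing makes this exact at finite width. The fact that a $\ReLU$ neuron responds linearly to a perturbation smaller than its margin was used by Bubeck, Eldan, Lee and Mikulincer \cite{belm20}, whose memorizing networks compensate for small perturbations with large output weights. Here the output weights are fixed, so we must show that the existing margins are large enough. For this we use a Gaussian strip estimate that Yang, Jiang, Zhang, Liang and Wang \cite{yjzlw23} applied to gradient descent on shifted networks.

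\paragraph{Roadmap.}
Section~\ref{sec:preli} sets up the model and Section~\ref{sec:overview} gives the algorithm. Sections~\ref{sec:conv} and~\ref{sec:time} prove Theorem~\ref{thm:main}, without using the appendix, and Section~\ref{sec:concl} concludes. Since our algorithm differs from that of \cite{dhswz22}, Appendix~\ref{sec:gn} adds a short analysis of their iteration, for every shift. Appendix~\ref{sec:sep} expresses the width in terms of data separability.

\section{Preliminaries}\label{sec:preli}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. Logarithms are natural, and $\wt O$ hides polylogarithmic factors. As in \cite{dhswz22}, time counts arithmetic operations on real numbers.

\subsection{Probability tools}

\begin{lemma}[Hoeffding \cite{h63}]\label{lem:hoeffding}
The average of $m$ independent random variables, each confined to an interval of length $1$, differs from its mean by $t$ or more with probability at most $2e^{-2mt^2}$.
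\end{lemma}

For a shift $b\ge0$ and $z\sim\N(0,1)$, put
\[
\phi(u):=\max\{u-b,0\},\qquad p:=e^{-b^2/2},\qquad q:=\Pr[z\ge b].
\]
Part (b) below is the strip estimate used in \cite{yjzlw23}.

\begin{fact}\label{fact:gauss}
\begin{itemize}
\item[(a)] $q\le p/2$ and $bq\le p/2$.
\item[(b)] If $\tau\ge0$ and $b\tau\le1/5$, then $\Pr[|z-b|\le\tau]\le p\tau$.
\item[(c)] If $0\le s\le1$, then $\E[\cosh(s\phi(z))]\le1+ps^2/2$.
\end{itemize}
\end{fact}
\begin{proof}
The standard normal density $\gamma$ satisfies $\gamma(b+u)=pe^{-bu}\gamma(u)$. For $u\ge0$ this is at most $p\gamma(u)$ and at most $pe^{-bu}/2$, and integrating gives (a). Under the hypothesis of (b) it is at most $pe^{1/5}/\sqrt{2\pi}\le p/2$ for $|u|\le\tau$, which gives (b). For (c),
\[
\E[\cosh(s\phi(z))]-1\le p\int_0^\infty(\cosh(su)-1)\gamma(u)\,\mathrm du=\frac p2(e^{s^2/2}-1)\le\frac{ps^2}2.\qedhere
\]
\end{proof}

\subsection{Model formalization}\label{sec:model}

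\begin{definition}[Network and initialization]
The data are unit vectors $x_1,\dots,x_n\in\R^d$ with labels $y\in\R^n$. For weights $W=(w_1,\dots,w_m)$, the prediction vector $f(W)\in\R^n$ is
\[
f(W)_i:=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(\langle w_r,x_i\rangle).
\]
The initial weights $w_r(0)\sim\N(0,I_d)$ and the uniform signs $a_r\in\{\pm1\}$ are all independent, and the signs are never trained. We write $W_t$ for the weights after $t$ iterations, $f_t:=f(W_t)$, and $z_{r,i}:=\langle w_r(0),x_i\rangle\sim\N(0,1)$. The training error is $\|f_t-y\|$.
\end{definition}

The paper \cite{dhswz22} uses this activation in its introduction and $\max\{u,b\}=\phi(u)+b$ in its Definition 2.3. Remark~\ref{rem:offset} covers the second form.

\subsection{Neural tangent kernel}

\begin{definition}[Shifted kernel \cite{syz21}]
Let $K\in\R^{n\times n}$ have entries
\[
K_{i,j}:=\langle x_i,x_j\rangle\cdot\Pr[z_{1,i}\ge b\text{ and }z_{1,j}\ge b].
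\]
We assume that $\lambda:=\lambda_{\min}(K)$ is positive.
\end{definition}

The diagonal entries of $K$ equal $q$, so $\lambda\le q$. By Fact~\ref{fact:gauss}(a),
\begin{equation}\label{eq:lambda}
\lambda\le p/2\qquad\text{and}\qquad b\lambda\le p/2.
\end{equation}

\section{Technical Overview}\label{sec:overview}

\paragraph{Key Ideas.}
We train only the neurons that have margin more than $\tau$ on every input. The margin must be small enough that freezing the others barely changes the kernel, and large enough to accommodate the update. At most a fraction $np\tau$ of the neurons is frozen on average, and the kernel tolerates a fraction $\lambda/(4n)\ge m^{-1/4}$. We therefore set
\[
Y:=\frac1{np},\qquad \tau:=m^{-1/4}Y.
\]
We will see that this margin leaves room to fit labels as large as $Y$. The factor $np$ is also the ratio of the sparse cost $mn^2pd$ in \cite{dhswz22} to the dense cost $mnd$. So $Y$ is large whenever their bound is sublinear.

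\begin{definition}[Safe neurons]\label{def:safe}
Neuron $r$ is \emph{safe} if $|z_{r,i}-b|>\tau$ for all $i\in[n]$. Let $A_r:=\{i:z_{r,i}\ge b\}$ if $r$ is safe, and $A_r:=\emptyset$ otherwise. For $g\in\R^n$, define the update $\Delta(g)=(\Delta_1(g),\dots,\Delta_m(g))$ and the Gram matrix $G\in\R^{n\times n}$ by
\[
\Delta_r(g):=\frac{a_r}{\sqrt m}\sum_{j\in A_r}g_jx_j,
\qquad
G_{i,j}:=\frac1m\sum_{r=1}^m\langle x_i,x_j\rangle\,\mathbf 1_{i,j\in A_r}.
\]
\end{definition}

\paragraph{A One-Step Training Algorithm.}
Algorithm~\ref{alg:main} is a Gauss--Newton step restricted to the safe neurons. It does not need to know $\lambda$, and its only randomness is the initialization.

\begin{algorithm}[ht]
\caption{Training the safe neurons}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} sample $W_0$ and $a$; compute all $z_{r,i}$, the vector $f_0$, and a list of the nonempty $A_r$
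\State \textbf{Step 1:} form $G$
\State \textbf{Step 2:} solve $Gg=y-f_0$
\State \textbf{Step 3:} add $\Delta_r(g)$ to $w_r$ for each listed $r$ \Comment{$W_1=W_0+\Delta(g)$}
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

This section proves the following theorem, for an arbitrary shift, from three lemmas.

\begin{theorem}[Convergence part of Theorem~\ref{thm:main}]\label{thm:conv}
Let $b\ge0$ and $m\ge(4n/\lambda)^4$. With probability at least
\[
1-2n^2e^{-m\lambda^2/(8n^2)}-2ne^{-1/(2n^2p^3)},
\]
the following holds for all $y$ with $\|y\|_\infty\le Y$. Algorithm~\ref{alg:main} returns $W_1$ with
\[
f(W_1)=y\qquad\text{and}\qquad\max_{r\in[m]}\|w_r(1)-w_r(0)\|\le\frac{2\sqrt n\,\|f_0-y\|}{\lambda\sqrt m}.
\]
\end{theorem}

For an initial error $O(\sqrt n)$, the last bound is the radius $O(n/(\lambda\sqrt m))$ obtained in \cite{dhswz22}.

\paragraph{The network is exactly affine in $g$.}

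\begin{lemma}\label{lem:affine}
We have $\|\Delta_r(g)\|\le\|g\|_1/\sqrt m$ for all $r$. If $\|g\|_1\le\tau\sqrt m$, then
\[
f(W_0+\Delta(g))=f_0+Gg.
\]
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. If $\|g\|_1\le\tau\sqrt m$, then for all $r$ and $i$,
\[
\phi\big(z_{r,i}+\langle\Delta_r(g),x_i\rangle\big)-\phi(z_{r,i})=\mathbf 1_{i\in A_r}\langle\Delta_r(g),x_i\rangle.
\]
Indeed, if $r$ is unsafe then both sides vanish. If $r$ is safe, the argument of $\phi$ moves by at most $\tau$ and so stays on the same side of $b$. Now multiply by $a_r/\sqrt m$ and sum over $r$, using $a_r^2=1$.
\end{proof}

\paragraph{Freezing barely changes the kernel.}
One estimate shows both that $G$ is invertible and that the activations are sparse.

\begin{lemma}\label{lem:gram}
Let $m\ge(4n/\lambda)^4$. With probability at least $1-2n^2e^{-m\lambda^2/(8n^2)}$,
\[
\lambda_{\min}(G)\ge\lambda/2\qquad\text{and}\qquad\sum_{r=1}^m|A_r|\le mnp.
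\]
\end{lemma}
\begin{proof}
We have $np\tau=m^{-1/4}\le\lambda/(4n)$, so $b\tau\le b\lambda/(4p)\le1/8$ by \eqref{eq:lambda}. By Fact~\ref{fact:gauss}(b) and a union bound over the inputs, a neuron is unsafe with probability at most $np\tau\le\lambda/(4n)$. For safe $r$, the condition $i,j\in A_r$ is the same as $z_{r,i},z_{r,j}\ge b$. Hence
\[
|\E[G_{i,j}]-K_{i,j}|\le\lambda/(4n).
\]
Each $G_{i,j}$ is an average of $m$ independent terms with values in $\{0,\langle x_i,x_j\rangle\}$. By Lemma~\ref{lem:hoeffding}, with the stated probability all $n^2$ entries are within $\lambda/(4n)$ of their means. Then every entry of $G-K$ is at most $\lambda/(2n)$ in absolute value, so $\|G-K\|\le\lambda/2$. This gives the first claim, and also
\[
\sum_{r=1}^m|A_r|=m\tr G\le mn(q+\lambda/2)\le mnp.\qedhere
\]
\end{proof}

\paragraph{The initial predictions are small.}
This is a standard exponential moment bound; see \cite{yjzlw23} for a similar estimate.

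\begin{lemma}\label{lem:init}
If $0\le B\le p\sqrt m$, then $\Pr[\|f_0\|_\infty>B]\le2ne^{-B^2/(2p)}$.
\end{lemma}
\begin{proof}
Let $s:=B/(p\sqrt m)\le1$. By independence and Fact~\ref{fact:gauss}(c),
\[
\E[e^{\pm s\sqrt m(f_0)_i}]=\big(\E[\cosh(s\phi(z))]\big)^m\le e^{mps^2/2}.
\]
Markov's inequality bounds the probability of each of the $2n$ events $\pm(f_0)_i>B$ by $e^{mps^2/2-sB\sqrt m}=e^{-B^2/(2p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $p\ge\lambda\ge m^{-1/4}$, we have $Y\le1/p\le p\sqrt m$. So Lemma~\ref{lem:gram}, and Lemma~\ref{lem:init} with $B=Y$, give $\lambda_{\min}(G)\ge\lambda/2$ and $\|f_0\|_\infty\le Y$ with the stated probability. If $\|y\|_\infty\le Y$, then $g=G^{-1}(y-f_0)$ satisfies
\[
\|g\|_1\le\sqrt n\,\|g\|\le\frac{2\sqrt n\,\|y-f_0\|}{\lambda}\le\frac{4n}{\lambda}Y\le m^{1/4}Y=\tau\sqrt m.
\]
Lemma~\ref{lem:affine} now gives $f(W_1)=f_0+Gg=y$ and the bound on the movement of each neuron.
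\end{proof}

\section{Running Time Analysis}\label{sec:time}

\begin{theorem}[Running time part of Theorem~\ref{thm:main}]\label{thm:time}
Let $m\ge(4n/\lambda)^4$. The initialization of Algorithm~\ref{alg:main} takes $O(mnd)$ time. On the event of Lemma~\ref{lem:gram}, Steps 1--3 take $O(mnp(n+d))$ time.
\end{theorem}
\begin{proof}
The initialization is dominated by $mn$ inner products. In Step 1 we compute all $\langle x_i,x_j\rangle$ in $O(n^2d)$ time. We then count the neurons with $i,j\in A_r$ by running through the pairs in each listed set, of which there are $\sum_r|A_r|^2\le mn^2p$. Step 2 takes $O(n^3)$ time by Gaussian elimination. Step 3 takes $O(d\sum_r|A_r|)=O(mnpd)$ time. By \eqref{eq:lambda},
\begin{equation}\label{eq:p}
p\ge2\lambda\ge8nm^{-1/4}.
\end{equation}
Thus $mp\ge n$, and $n^2d+n^3\le mnp(n+d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $p=m^{-0.24}$, so \eqref{eq:p} gives $n\le m^{0.01}/8$ and $Y\ge8m^{0.23}$. Theorems~\ref{thm:conv} and~\ref{thm:time} therefore give zero error at cost $O(m^{0.76}n(n+d))=O(m^{0.77}nd)$, on the event used to prove Theorem~\ref{thm:conv}. Since $m\lambda^2\le m^{0.52}\le p^{-3}$, the second failure term in that theorem is at most the first. Finally, $m\lambda^2/(8n^2)\ge2\sqrt m$ by the width condition.
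\end{proof}

\begin{remark}[The activation $\max\{u,b\}$]\label{rem:offset}
This activation adds $\beta:=bm^{-1/2}\sum_ra_r$ to every prediction, which amounts to replacing $y_i$ by $y_i-\beta$. In the setting of Theorem~\ref{thm:main}, Lemma~\ref{lem:hoeffding} gives $|\beta|\le m^{0.23}$ except with probability $\rho_0:=2e^{-m^{0.46}/\log m}$. The new labels are then bounded by $Y$, and Theorem~\ref{thm:conv} holds for all such labels simultaneously. So Theorem~\ref{thm:main} holds for this activation with $\rho_0$ added to the failure probability. The success probability remains $1-1/\poly(n)$, and under \eqref{eq:old_width} it is at least $1-2\rho$ provided $\rho\ge\rho_0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The shift that makes activations sparse also keeps almost all neurons away from the threshold. Training only those neurons reduces the problem to one linear system, and removes the accuracy $\epsilon$ from the running time.

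The width is still a very large polynomial: with $b=\sqrt{0.48\log m}$, both \eqref{eq:old_width} and our condition force $m=\Omega(n^{100})$. Also, Theorem~\ref{thm:conv} accommodates labels of constant size only when $np=O(1)$. We do not know whether a single step of this kind suffices for $b=0$ at width $\wt O(\lambda^{-4}n^4)$.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
The two sections below are supplements to Theorem~\ref{thm:main}. Section~\ref{sec:gn} treats the iteration of \cite{dhswz22}, in which no neuron is frozen. Section~\ref{sec:sep} shows that a polynomial width meets our hypothesis for separated data.

\section{Induction for the Unfrozen Iteration}\label{sec:gn}

For $\theta\in[0,1]^{n\times m}$, let $J(\theta)\in\R^{n\times md}$ have $(i,r)$ block $a_r\theta_{i,r}x_i^\top/\sqrt m$. The Jacobian $J_t$ corresponds to $\theta_{i,r}=\mathbf 1_{\langle w_r(t),x_i\rangle\ge b}$. Write $e_t:=f_t-y$. The iterates analyzed in \cite{bpsw21,dhswz22} satisfy
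\begin{equation}\label{eq:gn}
W_{t+1}=W_t-J_t^\top g_t,\qquad\|J_tJ_t^\top g_t-e_t\|\le\|e_t\|/6.
\end{equation}
We follow the induction of those papers. The single estimate \eqref{eq:product} replaces their perturbation lemmas, and fixed lists replace the trees.

\begin{theorem}\label{thm:gn}
Let $b\ge0$, $\rho\in(0,1)$ and $m\ge800\lambda^{-2}n^2\log(4n^2/\rho)$. With probability at least $1-\rho$, the following holds. If
\begin{equation}\label{eq:gn_width}
m\ge107^2\lambda^{-4}n^3p^2\|e_0\|^2,
\end{equation}
then every sequence obeying \eqref{eq:gn} has $\|e_{t+1}\|\le\|e_t\|/2$ for all $t$. Such a sequence can be computed with $O(mnd)$ initialization time and $\CPI$ $O(mnp(n+d))$.
\end{theorem}
\begin{proof}
Put $\eta:=\lambda/(40n)$, $\sigma:=\eta/p$ and $U_i:=\{r:|z_{r,i}-b|\le\sigma\}$. By \eqref{eq:lambda} we have $b\sigma\le1/80$, so $\E[|U_i|]\le\eta m$ by Fact~\ref{fact:gauss}(b). By Lemma~\ref{lem:hoeffding}, except with probability $4n^2e^{-2m\eta^2}\le\rho$,
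\[
|U_i|\le2\eta m\quad\text{and}\quad|(J_0J_0^\top-K)_{i,j}|\le\eta\qquad\text{for all }i,j.
\]
Call $J(\theta)$ \emph{admissible} if $\theta_{i,r}=\mathbf 1_{z_{r,i}\ge b}$ whenever $r\notin U_i$. For admissible $J$ and $J'$, the $(i,j)$ entries of $J'J^\top$ and $J_0J_0^\top$ differ by at most $(|U_i|+|U_j|)/m\le4\eta$. Hence
\begin{equation}\label{eq:product}
\|J'J^\top-K\|\le5n\eta=\lambda/8.
\end{equation}

Suppose that, for all $k\le t$, we have $\|e_k\|\le2^{-k}\|e_0\|$ and $\max_r\|w_r(k)-w_r(0)\|\le\sigma$. This is true for $t=0$. Each $J_k$ is then admissible, so \eqref{eq:gn} and \eqref{eq:product} give
\[
\|g_k\|\le\frac8{7\lambda}\cdot\frac76\|e_k\|=\frac{4\|e_k\|}{3\lambda}.
\]
Step $k$ moves a neuron by at most $\sqrt{n/m}\,\|g_k\|$. Summing over $k\le t$ and using \eqref{eq:gn_width},
\[
\|w_r(t+1)-w_r(0)\|\le\sqrt{\frac nm}\cdot\frac{8\|e_0\|}{3\lambda}\le\sigma.
\]
Let $\theta_{i,r}$ be the difference quotient of $\phi$ between $\langle w_r(t),x_i\rangle$ and $\langle w_r(t+1),x_i\rangle$, or $\mathbf 1_{z_{r,i}\ge b}$ if these points coincide. Then $J':=J(\theta)$ is admissible and $e_{t+1}=e_t-J'J_t^\top g_t$. Applying \eqref{eq:product} to $J_tJ_t^\top$ and to $J'J_t^\top$,
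\[
\|e_{t+1}\|\le\|e_t-J_tJ_t^\top g_t\|+\frac\lambda4\|g_t\|\le\Big(\frac16+\frac13\Big)\|e_t\|.
\]
This completes the induction.

It follows that a neuron can only ever fire on $x_i$ if $z_{r,i}\ge b-\sigma$. For each $i$, the number of such neurons is at most $m(J_0J_0^\top)_{i,i}+|U_i|\le m(q+3\eta)\le mp$. List these pairs $(r,i)$ at initialization, grouped by $r$. In each iteration, scanning the list yields $f_t$ and the current activations in $O(mnpd)$ time. Since $mp\ge m\lambda^2\ge n$, the count in Theorem~\ref{thm:time} applies to forming $J_tJ_t^\top$, solving for $g_t$ exactly, and updating the weights.
\end{proof}

\begin{remark}
Suppose $|y_i|=O(1)$. Lemma~\ref{lem:init} with $B=\sqrt{2p\log(2n/\rho)}$ shows that, except with further probability $\rho$, condition \eqref{eq:gn_width} follows from
\[
m=\Omega\big(\lambda^{-4}n^4(p^2+p^3\log(2n/\rho))\big).
\]
For $b=\sqrt{0.48\log m}$ we have $\log(2n/\rho)\le m\lambda^2\le p^{-3}$, so \eqref{eq:old_width} suffices. For other shifts, \eqref{eq:old_width} suffices up to a factor $\log(2n/\rho)$. The proof in \cite[Sections E.1 and G]{dhswz22} also uses logarithmic factors at this point.
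\end{remark}

\section{Combination with Data Separability}\label{sec:sep}

Let $n\ge2$ and $\delta:=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\}$, and suppose $\delta>0$. Note that $\delta\le\sqrt2$. Bounds of the following kind are due to Oymak and Soltanolkotabi \cite{os20} for $b=0$, and to \cite{syz21} for shifted kernels, where the bound is stated without the factor $1+b$. We include a version of their argument for completeness.

\begin{lemma}
$\lambda\ge p\delta/(40n^2(1+b))$.
\end{lemma}
\begin{proof}
Fix a unit vector $g$ and an index $i$ with $g_i^2\ge1/n$. For $w\sim\N(0,I_d)$,
\[
g^\top Kg=\E[\|v(w)\|^2],\qquad\text{where }v(w):=\sum_{j=1}^ng_jx_j\mathbf 1_{\langle w,x_j\rangle\ge b}.
\]
Write $w=zx_i+w'$ with $w'\perp x_i$, so that $z$ and $w'$ are independent. Put $h:=\delta/(3n(1+b))$. For $j\ne i$, the Gaussian $\langle w',x_j\rangle$ has variance
\[
1-\langle x_i,x_j\rangle^2=\|x_i-x_j\|^2\|x_i+x_j\|^2/4\ge\delta^2/2.
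\]
So with probability at least $1-2nh/(\sqrt\pi\delta)\ge1/2$, we have $|\langle bx_i+w',x_j\rangle-b|>h$ for all $j\ne i$.

Fix such a $w'$. Then $v(w)$ equals a fixed vector $u$ for $z\in[b-h,b)$, and equals $u+g_ix_i$ for $z\in[b,b+h]$. Since $bh+h^2/2\le\delta/(3n)\le1/4$, each of these intervals has probability at least $h\gamma(b+h)\ge0.3hp$. Moreover $\|u\|^2+\|u+g_ix_i\|^2\ge g_i^2/2\ge1/(2n)$. Therefore
\[
g^\top Kg\ge\frac12\cdot0.3hp\cdot\frac1{2n}=\frac{p\delta}{40n^2(1+b)}.\qedhere
\]
\end{proof}

Thus $m\ge(4n/\lambda)^4$ holds whenever $m^{1/4}p\ge160n^3(1+b)/\delta$. For $b=\sqrt{0.48\log m}$, Theorem~\ref{thm:main} therefore applies to all widths above a threshold of order $\wt O((n^3/\delta)^{100})$. This is the polynomial that \cite[Theorem G.2]{dhswz22} requires for the same shift.

\end{document}
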